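# How Long Should a Recursive Submodular Network Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlexSubNet (De and Chakrabarti, 2022) models a monotone submodular function by a single chain, in which each step adds a modular function and applies a learned concave function. Its one architectural choice is the number of steps $N$. We determine what $N$ buys on a ground set of $n$ elements. For predicting values, long chains collapse. A chain of any length can be replaced by one of length $N$ with uniform error $O(\log(nN)\log^3N/N)$ times its largest value, and this is optimal up to the logarithms. For selecting subsets, there is an exact threshold. With modular functions fixed in advance and only the concave function learned, $n$ steps realize every probabilistic greedy sampler, and $n-1$ steps do not. Learning the modular functions too saves at most $\lceil\log_2 n\rceil+2$ steps. Finally, chains of arbitrary length admit polynomial-time approximation schemes for maximization under a matroid constraint and for constrained minimization.

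## 1 Introduction

Trainable submodular functions let a learner infer diversity and coverage from data. Deep submodular functions (DSFs) [4] allow any acyclic network of concave units. De and Chakrabarti [6] proposed FlexSubNet, which keeps only one chain of units and learns their common activation:
$$F^{(0)}=m^{(0)},\qquad F^{(t)}=\phi\big(\lambda F^{(t-1)}+(1-\lambda)m^{(t)}\big),\qquad F=F^{(N)}.\tag{1}$$
Here the $m^{(t)}$ are nonnegative modular functions and $\lambda\in[0,1]$. They train this model either from set values or, through a probabilistic greedy sampler, from observed high-value subsets. They choose $N$ by cross-validation, and their approximation result covers targets of the form $\phi(m(S))$.

We ask what longer chains can express. Parameter counting does not answer this, since a learned $\phi$ has infinitely many parameters even when $N=1$.

### 1.1 Our contributions

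**Length needed for values.** Every chain $F$, however long and however steep its activations, is within $\varepsilon F(V)$ on all subsets of a chain of length $\varepsilon^{-1}\operatorname{polylog}(n/\varepsilon)$ (Theorem 2). Length $\Omega(1/\varepsilon)$ can be necessary (Theorem 3). Every chain is also within $\varepsilon F(V)$ of a minimum of $2^{O(1/\varepsilon)}$ affine functions, a number independent of both $n$ and the length (Theorem 4).

**Length needed for subset selection.** We prove a superposition theorem for (1). There are fixed modular functions with which $n$ steps and one learned activation realize every probabilistic greedy sampler. The number $n$ is exactly optimal (Theorem 6). At this length, the permutation adversarial objective of [6] recovers the data distribution in the population limit, with exact order invariance (Corollary 7).

**Optimization of a trained chain.** Greedy selection can be as bad as $1-1/e$ on chains. We obtain ratio $1-\varepsilon$ under any matroid constraint, and ratio $1+\varepsilon$ for minimization over any family on which modular functions can be minimized (Theorem 8).

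## 2 Related work

**Deep submodular functions.** Bilmes and Bai [4] show that the class of DSFs grows strictly with depth and omits some submodular functions. Hosseini et al. [11] obtain universality by taking a minimum of exponentially many DSFs. These results concern exact representation. Devanur et al. [7] study approximation between subclasses of submodular functions. To our knowledge, no earlier work bounds the length needed for approximation within chains, or for universality of their samplers.

**Superposition theorems.** Theorem 6 follows the pattern of Kolmogorov's theorem [13], with fixed inner functions and a target-dependent outer function. Storing several functions in different ranges of one activation is an idea used by Maiorov and Pinkus [14]; we must also preserve concavity. It is known that any set function becomes submodular after adding a suitable concave function of cardinality (cf. [16]). That observation gives no short chain.

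**Subset selection.** The sampler is due to Tschiatschek et al. [17]. DSFs include coverage functions, so maximizing them beyond $1-1/e$ is NP-hard [9]. Bai et al. [3] improve this ratio for large solution sizes, at a rate depending on the network weights. Approximation schemes are known for objectives built from a constant number of modular functions [12, 15]. Ours allow any number. We use the enumeration and rounding method of Chekuri et al. [5].

**Assignment by comparative advantage.** Our proofs rewrite a chain as a ladder climbed with a sequence of budgets. The ordering of its prices and its dual variables are those of the Ricardian assignment model [8].

## 3 Chains as models of set values

We first fix notation, and then give two ways to simplify a long chain. All proofs are in Appendix B.

### 3.1 Notation and preliminary results

Let $V=\{1,\dots,n\}$ with $n\ge2$. An *activation* is a continuous, concave, nondecreasing map $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. A *chain of length $N$* is a set function
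$$y_0=0,\qquad y_t(S)=\phi_t\big(y_{t-1}(S)+m_t(S)\big),\qquad F=y_N,\tag{2}$$
where the $\phi_t$ are activations and the $m_t$ are arbitrary nonnegative modular functions. Chains are monotone submodular, and can be padded with identity steps.

Viewing $m_t$ as a linear form extends $F$ to a concave function on $[0,1]^n$. This extension is a nondecreasing function of $(m_1(x),\dots,m_N(x))$. It is the concave, monotone, width-one analogue of an input convex network [1].

A chain is *regular* if its activations are piecewise linear with finitely many pieces, all of positive slope. Every chain is a limit of regular chains of the same length: interpolate each $\phi_t$ on its finitely many inputs and add a small linear term. We write $\|F-G\|=\max_{S\subseteq V}|F(S)-G(S)|$.

Model (1) is a chain of length $N$. Conversely, sharing the activation costs nothing.

**Proposition 1.** *Every chain of length $N$ is a limit of models (1) with $N$ steps.*

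Thus the bounds below apply to (1) as well.

### 3.2 Shortening a chain

**Theorem 2.** *There is an absolute constant $C$ such that, for every chain $F$ of any length and every $N\ge2$, some chain $\tilde F$ of length $N$ satisfies*
$$\|F-\tilde F\|\le C\,\frac{\log(nN)\log^3N}{N}\,F(V).$$

**Theorem 3.** *If $n\ge8(N+1)^2$, there is a nonzero chain $F$ such that every chain $\tilde F$ of length $N$ has $\|F-\tilde F\|\ge F(V)/(8(N+1))$.*

**Overview.** Measure the state of a chain by the output it would produce with no further input. Step $t$ then spends the budget $m_t(S)$ to raise this quantity, at a price that increases with height. Concavity says that the logarithmic price curves flatten as $t$ grows. We merge consecutive steps whose curves agree on all dyadic intervals, with finer precision on longer intervals. The difficulty is to prevent the errors of different merges from adding up. One dual certificate for the whole climb controls them together.

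### 3.3 A description independent of length

**Theorem 4.** *For every chain $F$, every $B>0$ and every integer $K\ge1$, there is a family $\mathcal A$ of at most $4^K$ pairs $(c,a)$, with $c\ge0$ and $a$ nonnegative modular, such that for all $S$,*
$$\min\{F(S),B\}\le\min_{(c,a)\in\mathcal A}\big(c+a(S)\big)\le\min\{F(S),B\}+2B/K.$$

Consequently, some simple functions are out of reach at every length.

**Corollary 5.** *Let $V$ consist of $k$ blocks of fixed size $b$, and let $r(S)$ count the blocks that $S$ meets. As $k\to\infty$, every chain $F$ has $\|F-r\|\ge(\frac12-\frac1{2b}-o(1))k$.*

For comparison, the constant predictor $k/2$ has error $k/2$.

## 4 Differentiable subset selection

We now turn to the second form of supervision. Proofs are in Appendix C.

### 4.1 Probabilistic greedy model

The *sampler of* a set function $f$ builds an ordering of $V$. Having chosen the set $A$, it picks $s\notin A$ with probability proportional to $\exp f(A\cup\{s\})$. Its first $k$ picks form the selected $k$-set. In [6], $f=\tau F$ for a parameter $\tau>0$.

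Any two sets of equal size are connected by swaps of one element. Hence two functions have the same sampler exactly when their difference depends only on $|S|$. We call such functions *equivalent*. They also have the same samplers and the same best $k$-subsets inside every perimeter set $V'\subseteq V$.

### 4.2 The threshold for universality

**Theorem 6.**

1. *For $N=n$ and $\lambda=1/2$, there are fixed modular functions in (1) with the following property. For every $f:2^V\to\mathbb R$, some activation $\phi$ and some $\tau>0$ make $\tau F$ equivalent to $f$.*
2. *No fixed modular functions have this property for $N\le n-1$, even in the more general model (2).*
3. *There is an $f$ such that every chain equivalent to $f$ has length at least $n-\lceil\log_2n\rceil-2$.*

This quantifies the benefit of learning $\phi$. Equivalence classes form a space of dimension $2^n-n-1$. With a fixed locally Lipschitz activation, (1) is a locally Lipschitz function of $O(nN)$ parameters, so universality requires $N=\Omega(2^n/n)$.

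**Corollary 7.** *Let $\mu$ be a distribution with full support on the $k$-subsets of $V$. Over the models in Theorem 6(1), the permutation adversarial objective*
$$\mathbb E_{S\sim\mu}\ \min_\pi\ \log\Pr\big(\text{the first $k$ picks are $S$ in the order }\pi\big)$$
*attains its maximum. Every maximizer gives each ordering of each $S$ probability $\mu(S)/k!$.*

Theorems 2 and 6 are compatible because a large $\tau$ magnifies small differences in value. Replacing $F$ by $\tilde F$ changes the log-probability of $k$ picks by at most $2k\tau\|F-\tilde F\|$. So length $k\tau F(V)/\varepsilon$, up to logarithmic factors, reproduces all these log-probabilities within $\varepsilon$.

## 5 Optimizing a trained chain

The family in Theorem 4 is explicit, which gives the following algorithms (proven in Appendix D).

**Theorem 8.** *Let $F$ be a regular chain of any length, given by rational weights, breakpoints and slopes, and let $0<\varepsilon<1$.*

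1. *For any nonempty family $\mathcal C\subseteq2^V$, one can find a $(1+\varepsilon)$-approximate minimizer of $F$ on $\mathcal C$ using $2^{O(1/\varepsilon)}\log n$ minimizations of nonnegative modular functions on $\mathcal C$, with polynomial work for each.*
2. *For any matroid, one can find a $(1-\varepsilon)$-approximate maximizer of $F$ among independent sets, with probability at least $1/2$, in time $n^{O(1/\varepsilon^3)}$ times a polynomial in the input size.*

Part 1 covers spanning trees, perfect matchings and shortest paths. For general submodular costs given by value oracles, these problems have polynomial approximation lower bounds [2].

## 6 Conclusion

The useful length of FlexSubNet depends on the supervision. For values, it is about the inverse of the desired accuracy. For exact universality in subset selection, it is the size of the ground set. Two questions remain. Can the factor $\log n$ be removed from Theorem 2? What is the universality threshold when only subsets of a fixed small size are selected?

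# Appendix

## A Potential limitations of our work

We treat the monotone submodular version of FlexSubNet, with unrestricted activations and modular functions. The latter corresponds to one-hot features. In particular, the shortened chain need not be linear in a given low-dimensional feature map. The activation in Theorem 6 has exponentially many pieces and needs high precision. We make no claim about gradient training.

## B Proofs of the technical results for Section 3

### B.1 Proof of Proposition 1

Let $P_t\subset(0,\infty)$ be a nonempty finite set containing the positive inputs of $\phi_t$. Adding $\eta\sqrt x$ to each activation and letting $\eta\to0$, we may assume that
$$\phi_t \text{ is positive and strictly increasing on }P_t,\ \text{ and }\ \phi_t(x)/x\text{ is strictly decreasing on }P_t.\tag{3}$$
For large $\rho$, set $a_1=1$ and $a_{t+1}=\rho^{N-t+1}a_t$. The windows $a_tP_t$ are then disjoint and in increasing order. Define
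$$\phi(0)=0,\qquad \phi(a_tx)=2a_{t+1}\phi_t(x)\quad(x\in P_t).$$
Interpolate linearly, and keep $\phi$ constant after the last node.

The slopes inside window $t$ are $2\rho^{N-t+1}$ times the chord slopes of $\phi_t$. The segment entering that window has slope $2\rho^{N-t+1}(\phi_t(x)/x+o(1))$ as $\rho\to\infty$, where $x=\min P_t$. By (3), the slope therefore drops strictly at the first and last node of each window. So $\phi$ is an activation.

With $\lambda=1/2$, $m^{(0)}=0$ and $m^{(t)}=2a_tm_t$, induction gives $F^{(t)}=2a_{t+1}y_t$. Finally, replacing $\phi$ by $c\phi(\cdot/c)$ and each $m^{(t)}$ by $cm^{(t)}$ rescales the output by any $c>0$. ∎

### B.2 Ladders and their certificates

Divide $[0,K)$ into *cells* $[j,j+1)$, indexed by $j=0,\dots,K-1$. We identify vectors in $\mathbb R^K$ with step functions.

A *ladder* is a sequence of nondecreasing vectors $\ell_1,\dots,\ell_L\in\mathbb R^K$ such that each increment $\ell_t(j)-\ell_t(j-1)$ is nonincreasing in $t$. Given budgets $x_t\ge0$, start at height $u_0=0$. Step $t$ climbs from $u_{t-1}$ to $u_t$, paying $e^{\ell_t(j)}$ per unit of height in cell $j$, until it has spent $x_t$ or reached $K$. Let $H=u_L$. When $x_t=m_t(S)$, we write $H(S)$.

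**Lemma 9.** *For any ladder and nonnegative modular functions, $H(S)$ is a chain of length $L$. Conversely, for a regular chain $F$ and $B>0$, there is a ladder with the same length and modular functions such that*
$$\min\{F,B\}\le (B/K)H\le\min\{F,B\}+B/K.$$

*Proof.* Given a ladder, put $\ell_{L+1}=0$ and $G_t(u)=\int_0^ue^{\ell_t}$. Define
$$\phi_t(y)=G_{t+1}\big(G_t^{-1}(\min\{y,G_t(K)\})\big).$$
Its successive slopes are $e^{\ell_{t+1}(j)-\ell_t(j)}$, followed by $0$. They are nonincreasing, so $\phi_t$ is an activation. The values $y_t=G_{t+1}(u_t)$ satisfy (2).

For the converse, rescale so that $B=K$. Let $G_t=(\phi_L\circ\dots\circ\phi_t)^{-1}$, let $G_{L+1}$ be the identity, and let $g_t$ be the right derivative of $G_t$. Both $g_t$ and $g_t/g_{t+1}=(\phi_t^{-1})'\circ G_{t+1}$ are positive and nondecreasing. So $\ell_t(j)=\ln g_t(j)$ is a ladder.

The numbers $v_t=G_{t+1}^{-1}(y_t)$ satisfy $G_t(v_t)-G_t(v_{t-1})=m_t(S)$ and $v_L=F(S)$. They describe a climb with prices $g_t(u)$ and no ceiling. Since $g_t(\lfloor u\rfloor)\le g_t(u)$, induction gives $u_t\ge\min\{v_t,K\}$. Since $g_t(u-1)\le g_t(\lfloor u\rfloor)$ for $u\ge1$, it also gives $v_t\ge u_t-1$. ∎

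Each step spends at most its budget. Hence every $w\in\mathbb R_+^K$ satisfies
$$\int_0^Hw\le\sum_tp_t(w)\,x_t,\qquad\text{where } p_t(w)=\max_j w_je^{-\ell_t(j)}.\tag{4}$$

**Lemma 10.** *If $H<K$, then (4) is an equality for some positive nondecreasing $w$ with $w_j=1$ for all $j\ge\lfloor H\rfloor$. Moreover, for each $t$, the slack*
$$\sigma_t(j)=\ell_t(j)+\ln p_t(w)-\ln w_j$$
*is nonincreasing in $j$ until it reaches $0$, and nondecreasing afterwards.*

*Proof.* For an integer $1\le j\le H$, let $t(j)$ be the step with $u_{t(j)-1}<j\le u_{t(j)}$. Define the remaining entries of $w$ by
$$\ln w_j-\ln w_{j-1}=\ell_{t(j)}(j)-\ell_{t(j)}(j-1).$$
By the ladder property, $\sigma_t(j)-\sigma_t(j-1)$ is nonpositive for $j\le u_{t-1}$, zero for $u_{t-1}<j\le u_t$, and nonnegative for $j>u_t$. The minimum of $\sigma_t$ is $0$ by the definition of $p_t$. So $\sigma_t$ vanishes on all cells used by step $t$, and $\int_{u_{t-1}}^{u_t}w=p_t(w)x_t$. Sum over $t$. ∎

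### B.3 Proof of Theorem 2

The main step is the following.

**Lemma 11.** *Take a ladder of length $L$ with $K\ge2$ cells and modular functions $m_t$, and let $\Lambda=\ln\max\{nL,K^2\}$. There is a ladder of length $O(K\log K\log(\Lambda K))$, with new modular functions, whose height differs from $H(S)$ by $O(\Lambda\log K)$ for every $S$.*

*Proof.* Note that $\Lambda\ge1$. A *dyadic interval* is $I=[a,a+2^k]\subseteq[0,K-1]$ with $k\ge0$ and $2^k\mid a$. Write $|I|=2^k$, and $R_\ell(I)=\ell(a+2^k)-\ell(a)$ for a vector $\ell$.

The binary expansion of $j$ splits $[0,j]$ into a family $\mathcal D(j)$ of dyadic intervals of strictly decreasing lengths. The left endpoint of each $I\in\mathcal D(j)$ exceeds $j-2|I|$. Each $I$ belongs to $\mathcal D(j)$ for at most $|I|$ values of $j$.

**Step 1: grouping the steps.** Give step $t$ a signature consisting of the integers
$$\Big\lfloor4|I|\ln\big(1/K+\min\{R_{\ell_t}(I),10\Lambda\}\big)\Big\rfloor,$$
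one for each dyadic $I$. Each entry is nonincreasing in $t$ and changes at most $4|I|\ln(1+10\Lambda K)+1$ times. Since $\sum_I|I|=O(K\log K)$, the steps split into $O(K\log K\log(\Lambda K))$ consecutive groups of constant signature. Let $t^*$ denote the first step in the group of $t$.

A *pulse* is a pair $(t,s)$ with $s\in V$ and $m_t(s)>0$. We regard it as a step with budget $1$ and vector $\ell=\ell_t-\ln m_t(s)$. Performing the pulses with $s\in S$ in order of $t$ gives height $H(S)$.

We will replace $\ell$ by $\ell'=\ell_{t^*}-\ln m'_t(s)$, where $m'_t(s)>0$ depends only on the pulse. All pulses of a group then merge into one step, with vector $\ell_{t^*}$ and modular function $\sum_tm'_t$ summed over the group. This gives a ladder of the required length.

**Step 2: choosing the new weights.** Choosing $m'_t(s)$ amounts to choosing an additive shift of $\ell'$. We claim that some shift has the following property. Let $(\ell^1,\ell^2)$ be $(\ell,\ell')$ in either order. If $b\le j$, $\ell^1(b)\ge-\Lambda$ and $\ell^2(j)\le\Lambda$, then
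$$|\ell(j)-\ell'(j)|\le\frac2K+\frac{24\Lambda}{j-b+1}+\sum_{I\in\mathcal D(j),\ I\subseteq[b,j]}\frac{R_{\ell^1}(I)}{|I|}.\tag{5}$$

The signatures agree and $e^{-1/4}>3/4$. So on unit intervals, $R_{\ell'}\ge\frac34\min\{R_\ell,10\Lambda\}-\frac1{4K}$. Summing gives, for $i<j$,
$$\ell'(j)-\ell'(i)\ge\tfrac34\min\{\ell(j)-\ell(i),10\Lambda\}-\tfrac14.\tag{6}$$
Let $J=\{j:|\ell(j)|\le3\Lambda\}$, which is an interval of cells. We first arrange that
$$\ell(j)>3\Lambda\Rightarrow\ell'(j)>\Lambda,\qquad \ell(j)<-3\Lambda\Rightarrow\ell'(j)<-\Lambda.\tag{7}$$

If $J$ is empty, then $\ell$ either stays on one side of $[-3\Lambda,3\Lambda]$ or jumps over it. In the second case, $\ell'$ jumps by more than $2\Lambda$ at the same place, by (6). In both cases a shift achieves (7).

If $J$ is nonempty, let $j_0$ be its element divisible by the highest power of two, taking $j_0=0$ if $0\in J$. Shift so that $\ell'(j_0)=\ell(j_0)$. When $\ell(j)>3\Lambda$, (6) gives
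$$\ell'(j)\ge\ell(j_0)+\tfrac34\big(3\Lambda-\ell(j_0)\big)-\tfrac14\ge\tfrac32\Lambda-\tfrac14>\Lambda.$$
The other half of (7) is symmetric.

By (7), the hypotheses of (5) force $b,j\in J$. For a dyadic $I$ with endpoints in $J$, we have $R_\ell(I)\le6\Lambda$. Equality of signatures then gives $R_{\ell'}(I)<10\Lambda$, and hence
$$|R_\ell(I)-R_{\ell'}(I)|\le\frac{1/K+\min\{R_\ell(I),R_{\ell'}(I)\}}{|I|}.\tag{8}$$

*Case $j\ge j_0$.* By the choice of $j_0$, it is obtained from $j$ by setting a final block of binary digits to zero. So $[j_0,j]$ is a union of members of $\mathcal D(j)$. Sum (8) over them. The terms $1/(K|I|)$ total at most $2/K$. Members inside $[b,j]$ are covered by the last term of (5). The other members have distinct dyadic lengths exceeding $(j-b+1)/2$, so they contribute at most $6\Lambda\cdot4/(j-b+1)$.

*Case $j<j_0$.* Let $2^k$ be the largest power of two not exceeding $j-b+1$, and let $j'\in[b,j]$ be a multiple of $2^k$. The vector $\ell-\ell'$ is monotone and vanishes at $j_0$, so its absolute value at $j$ is at most that at $j'$. Starting from $j'>0$, repeatedly add the largest power of two dividing the current number. By the choice of $j_0$, this reaches $j_0$ exactly. It splits $[j',j_0]$ into dyadic intervals of distinct lengths, each at least $2^k$. Summing (8) gives at most $2/K+24\Lambda/(j-b+1)$.

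This proves (5).

**Step 3: comparing the heights.** Fix $S$. Its old pulses and its new pulses form two ladders, each with unit budgets and at most $nL\le e^\Lambda$ steps. Call them $(\ell^1_i)$ and $(\ell^2_i)$, labelled so that their heights satisfy $H^1\le H^2$. We may assume $H^1<K$.

Take $w$, $p_i$ and $\sigma_i$ from Lemma 10 for the first ladder. Then $\sum_ip_i=\int_0^{H^1}w\le K$. Let $b$ be the first cell with $w_b\ge1/K$. Every pulse satisfies
$$\ell^1_i(b)\ge\ln(w_b/p_i)\ge-2\ln K\ge-\Lambda.$$
Put $w'_j=0$ for $j<b$. For $j\ge b$, put $w'_j=w_je^{-\delta_j}$, where
$$\delta_j=\frac2K+\frac{24\Lambda}{j-b+1}+\sum_{I\in\mathcal D(j),\ I\subseteq[b,j]}\frac{R_{\ln w}(I)}{|I|}.$$

We have $R_{\ell^1_i}=R_{\ln w}+R_{\sigma_i}$. By Lemma 10, the positive increments of $\sigma_i$ on $[0,j]$ sum to at most $\sigma_i(j)$. So the right side of (5) is at most $\delta_j+\sigma_i(j)$. If $j\ge b$ and $\ell^2_i(j)\le\Lambda$, it follows that
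$$\ell^2_i(j)\ge\ell^1_i(j)-\delta_j-\sigma_i(j)=\ln(w'_j/p_i).$$
If instead $\ell^2_i(j)>\Lambda$, then $w'_je^{-\ell_i^2(j)}\le e^{-\Lambda}$. Thus $\max_jw'_je^{-\ell_i^2(j)}\le p_i+e^{-\Lambda}$ for every pulse. Inequality (4) for the second ladder now gives
$$\int_0^{H^2}w'\le\int_0^{H^1}w+1.$$
Since $w=1$ above $H^1$,
$$H^2-H^1\le1+\sum_j(w_j-w'_j)\le2+\sum_{j\ge b}\delta_j.$$
On $[b,K-1]$, the vector $\ln w$ rises by at most $\ln K$. So each of the $O(\log K)$ dyadic lengths contributes at most $\ln K$ to $\sum_j\delta_j$. Therefore
$$\sum_j\delta_j\le2+24\Lambda(1+\ln K)+O(\log^2K)=O(\Lambda\log K).\qquad∎$$

**Completing the proof.** We first show that a chain of even length $L\ge4$ can be shortened to length $L/2$ with error $O(\log(nL)\log^3L/L)\,F(V)$.

If $L\le\ln n$ or $L$ is below an absolute constant, the zero chain suffices. Otherwise, assume by approximation that $F$ is regular and nonzero. Take $B=F(V)$ and $K=\lfloor cL/\ln^2L\rfloor$ for a small absolute constant $c$. Then $\Lambda=O(\log(nL))$ and $\Lambda\le2L$. Lemmas 9 and 11 give a chain of length $O(K\log^2L)\le L/2$ with error $O(\Lambda\log K/K)\,F(V)$, as required. Capping its last activation at $F(V)$ does not increase the error, and keeps the largest value from growing.

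Now pad the given chain to length $2^rN$ and halve it $r$ times. The total error, divided by $F(V)$, is at most
$$\sum_{i\ge1}O\!\left(\frac{\log(2^inN)\log^3(2^iN)}{2^iN}\right)=O\!\left(\frac{\log(nN)\log^3N}{N}\right).\qquad∎$$

### B.4 Proof of Theorem 3

We use a kernel argument of the kind familiar from the theory of $n$-widths. Put $q=N+1$ and $\nu=8q^2$, and ignore elements beyond $\nu$. The recursion $y_t=\min\{t/2,\ y_{t-1}+\mathbf 1[t\in S]\}$ defines the chain
$$F(S)=\min_{0\le t\le\nu}\big(t/2+|S\cap(t,\nu]|\big),\qquad F(V)=\nu/2=4q^2.$$
Let $\tilde F$ have modular functions $m_1,\dots,m_N$ and error $\xi$. The set of odd elements and the set of even elements both have $F\ge(\nu-1)/2$. By concavity, the vector $h$ with all entries $1/2$ has $\tilde F(h)\ge(\nu-1)/2-\xi$.

Split $\{1,\dots,\nu\}$ into $q$ consecutive blocks of size $8q$. Since $q>N$, some nonzero vector $z$ that is constant on blocks has $m_1(z)=\dots=m_N(z)=0$. Scale it so that $\max_i|z_i|=1/2$. One block sum then has absolute value $4q$. So, after a possible change of sign, $\sum_{i>t}z_i\le-2q$ for some $t$.

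Minimize $\sum_{i>t}x_i$ over the polytope of all $x\in[0,1]^\nu$ that agree with $h$ under $m_1,\dots,m_N$. It contains $h+z$, so the minimum is at most $(\nu-t)/2-2q$. An optimal vertex has at most $N$ fractional entries. Its support $S$ therefore satisfies
$$F(S)\le\nu/2-2q+N=\nu/2-q-1,\qquad \tilde F(S)\ge\tilde F(h).$$
Hence $2\xi\ge q$, that is, $\xi\ge F(V)/(8q)$. ∎

### B.5 Proof of Theorem 4

First let $F$ be regular, and take its ladder from Lemma 9. We claim that
$$H(S)=\min_w\Big[\sum_j(1-w_j)+\sum_tp_t(w)\,m_t(S)\Big],\tag{9}$$
where $w$ ranges over nondecreasing vectors in $[0,1]^K$. Every bracket is at least $H(S)$ by (4). Equality is attained by Lemma 10 if $H(S)<K$, and by $w=0$ otherwise.

Rounding the entries of $w$ down to multiples of $1/K$ raises the bracket by at most $1$. There are $\binom{2K}{K}\le4^K$ rounded vectors. Their brackets, multiplied by $B/K$, form $\mathcal A$.

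All constants $c$ lie in $[0,B]$. Capping each weight $a(s)$ at $B$ preserves both inequalities of the theorem. The claim for general chains follows by compactness. ∎

### B.6 Proof of Corollary 5

Let $\xi=\|F-r\|$. We may assume $\xi\le k$. Apply Theorem 4 with $B=2k$ and $K=\lceil\sqrt k\rceil$. Every pair satisfies $c+\xi+a(S)\ge r(S)$ for all $S$. This remains true with the weights $a'(s)=\min\{a(s),1\}$, because marginal gains of $r$ are at most $1$. Averaging over sets with one element per block gives $c+a'(V)/b\ge k-\xi$.

Now let $S$ contain each whole block independently with probability $1/b$. By Hoeffding's inequality and a union bound, for large $k$ some outcome has $r(S)\le k/b+k^{0.8}$, and $a'(S)\ge a'(V)/b-k^{0.8}$ for all pairs. For this outcome,
$$k-\xi-o(k)\le F(S)\le k/b+\xi+o(k).\qquad∎$$

## C Proofs of the technical results for Section 4

### C.1 Proof of Theorem 6(1)

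We build a chain that depends only on $|S|$, although one of its activations has a separate strict kink for each nonempty subset. We then perturb these kinks.

**A quadratic identity.** In $\mathbb R^{n-1}$, let $v_i=\mathbf 1+\mathbf e_i$ for $i<n$, where $\mathbf e_i$ is a unit vector, and let $v_n=\frac{n+1}{n}\mathbf 1$. Then $v_i\cdot v_j=n+1$ for all $i\ne j$. Up to scale, the only linear relation is $\sum_{i<n}v_i=\frac{n^2}{n+1}v_n$. So the $2^n$ subset sums are distinct.

After a small generic rotation, all coordinates are still positive, and each coordinate separates the subset sums. (No rotation is needed for $n=2$.) The coordinates give positive modular functions $z_1,\dots,z_{n-1}$, each injective on $2^V$, with
$$\sum_{t<n}z_t(S)^2=(n+1)|S|(|S|-1)+\sum_{i\in S}\|v_i\|_2^2.\tag{10}$$

**The first $n-1$ steps.** Put $c_0z_0=0$. Choose $c_1,\dots,c_{n-1}>0$ growing fast enough that each $m_t=c_tz_t-c_{t-1}z_{t-1}$ is positive. For small $\gamma>0$, we want
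$$y_t=c_tz_t-\gamma\sum_{r\le t}z_r^2 .$$
The input of step $t$ is then $c_tz_t-\gamma\sum_{r<t}z_r^2$. For small $\gamma$, these inputs are distinct and ordered as the values of $z_t$. Define $\phi_t$ by linear interpolation, constant after the last input. Between consecutive sets $S$ and $S'$, its slope is
$$1-\gamma\,\frac{z_t(S)+z_t(S')}{c_t}+O(\gamma^2).$$
For small $\gamma$, these slopes are positive and strictly decreasing. So $\phi_t$ is an activation satisfying (3).

**The last step.** For a large constant $C$, set
$$m_n(S)=C|S|-c_{n-1}z_{n-1}(S)+\gamma\sum_{i\in S}\|v_i\|_2^2.$$
By (10), the input of step $n$ is $g(|S|)=C|S|-\gamma(n+1)|S|(|S|-1)$. Choose $\kappa>0$ and $\kappa'$ with $\kappa<g(k)<\kappa'$ for $1\le k\le n$. Let $\phi_n(x)=\min\{2x,x+\kappa\}$.

Apply the construction of Appendix B.1, including $\kappa$ and $\kappa'$ in $P_n$. This fixes the modular functions in (1), independently of $f$. The shared activation $\phi$ is affine on $[a_n\kappa,a_n\kappa']$. Its slope drops strictly at every node of window $n-1$, and at the first and last node of every window.

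**Inserting the target.** For each nonempty $S$, change the value of $\phi$ at the node of $S$ in window $n-1$ by $2a_n\delta\,(f(S)-f(\varnothing))$. For small $\delta>0$, the interpolant is still an activation, and the last input stays in the affine range. The output on nonempty $S$ is
$$2a_{n+1}\big(g(|S|)+\kappa+\delta(f(S)-f(\varnothing))\big).$$
Take $\tau=1/(2a_{n+1}\delta)$. ∎

### C.2 Proof of Theorem 6(2) and 6(3)

Call $S$ a *pit* of a set function if swapping any element of $S$ for any element outside $S$ strictly increases the value. Equivalent functions have the same pits.

**Lemma 12.** *Let $F$ be a chain, and let $z\ne0$ satisfy $\sum_iz_i=0$ and $m_t(z)\le0$ for all $t$. If $S$ contains every $i$ with $z_i<0$ and no $i$ with $z_i>0$, then $S$ is not a pit of $F$.*

*Proof.* The vector $z$ is a nonnegative combination of vectors $\mathbf e_j-\mathbf e_i$ with $i\in S$ and $j\notin S$. For small $\eta>0$, the point $x=\mathbf 1_S+\eta z$ is therefore a nontrivial convex combination of $\mathbf 1_S$ and its swaps. If $S$ were a pit, concavity would give $F(x)>F(S)$. But $m_t(x)\le m_t(S)$ for all $t$, so $F(x)\le F(S)$. ∎

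For part 2, fix $m_1,\dots,m_N$ with $N\le n-1$. Some nonzero $z$ satisfies $\sum_iz_i=0$ and $m_t(z)=0$ for $t<N$. Choose its sign so that $m_N(z)\le0$. Then $S=\{i:z_i<0\}$ is not a pit for any choice of activations. It is a pit of the function equal to $-1$ at $S$ and $0$ elsewhere.

For part 3, we use a checksum as in Graham and Sloane [10]. Put $D=\lceil\log_2n\rceil+1$. We may assume $n>D+2$. Let $V_0=\{1,\dots,n-D\}$, and choose distinct subsets $T_0,\dots,T_{n-1}$ of $V\setminus V_0$, all of even size. For each $U\subseteq V_0$, form the codeword $U\cup T_j$, where $j\equiv\sum_{i\in U}i\pmod n$.

No two codewords differ by one swap. If their checksums differ, they differ in at least two elements outside $V_0$ and at least one inside. If their checksums agree, the swap would have to lie in $V_0$, where it would change the checksum. So every codeword is a pit of the function $f$ equal to $-1$ on codewords and $0$ elsewhere.

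Suppose a chain has length $N\le n-D-2$. Then some nonzero $z$ supported on $V_0$ satisfies $\sum_iz_i=0$ and $m_t(z)=0$ for all $t$. By Lemma 12, the codeword of $U=\{i:z_i<0\}$ is not a pit of this chain. So equivalence to $f$ requires $N\ge n-D-1$. ∎

### C.3 Proof of Corollary 7

Let $P$ be the distribution of the selected $k$-set. The objective is at most $\mathbb E_\mu\log(P(S)/k!)$, which is at most $\mathbb E_\mu\log(\mu(S)/k!)$ by Gibbs' inequality. Equality holds throughout exactly when every ordering of every $S$ has probability $\mu(S)/k!$.

To attain this, put $f(A)=\ln\Pr_{S\sim\mu}(A\subseteq S)$ for $|A|\le k$, and extend $f$ arbitrarily. For $|A|<k$,
$$\sum_{s\notin A}e^{f(A\cup\{s\})}=(k-|A|)\,e^{f(A)}.$$
So the probability of each ordering of $S$ telescopes to $\mu(S)/k!$. Theorem 6(1) realizes this sampler. ∎

## D Proofs of the technical results for Section 5

For a regular chain with rational data, the prices $g_t(j)$ in Lemma 9 are rational and computable in polynomial time. Hence so is each member of the family $\mathcal A$ obtained from (9). Write OPT for the optimal value.

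### D.1 Proof of Theorem 8(1)

We have $F(S)\le\sum_{s\in S}F(\{s\})\le nF(S)$. So one modular minimization gives an $n$-approximation, which settles the case $\mathrm{OPT}=0$. Otherwise it gives $O(\log n)$ candidates for $B$, one of which lies in $[2\,\mathrm{OPT},4\,\mathrm{OPT}]$.

Take $K=\lceil8/\varepsilon\rceil$. For each candidate $B$, minimize every member of $\mathcal A$ over $\mathcal C$. Return the best set found. For the correct $B$, some set found satisfies
$$\min\{F(S),B\}\le\mathrm{OPT}+2B/K\le(1+\varepsilon)\mathrm{OPT}<B,$$
and so $F(S)\le(1+\varepsilon)\mathrm{OPT}$. ∎

### D.2 Proof of Theorem 8(2)

We use randomized swap rounding [5]. Given $x$ in a matroid polytope, it returns in polynomial time a random independent set $T$ with the following property. For every $v\in[0,1]^n$, $0\le\theta\le v\cdot x$ and $0\le\beta\le1$,
$$\Pr\big[v(T)\le(1-\beta)\theta\big]\le e^{-\theta\beta^2/2}.$$

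The best independent singleton determines OPT within a factor $n$. So we may assume $\mathrm{OPT}>0$ and enumerate $B$ with $\mathrm{OPT}/(1+\varepsilon)\le B\le\mathrm{OPT}$. Put $K=\lceil1/\varepsilon\rceil$ and $\delta=\varepsilon^3/10$.

Let $S^*$ be optimal. Starting from the empty set, add elements of $S^*$ while one has marginal gain above $\delta B$. This yields a set $A$ of size at most $2/\delta$, which we also find by enumeration. Contract $A$ in the matroid, and delete all elements whose marginal gain over $A$ exceeds $\delta B$. The set $S^*\setminus A$ survives.

For $(c,a)\in\mathcal A$, put $c'=c+a(A)$ and $a'(s)=\min\{a(s),\delta B\}$. Every set $T$ of surviving elements satisfies
$$\min\{F(A\cup T),B\}\le\min_{\mathcal A}\big(c'+a'(T)\big)\le F(A\cup T)+2\varepsilon B.\tag{11}$$
The right inequality follows from Theorem 4. For the left one, fix a pair and apply Theorem 4 to $A$ together with those elements of $T$ whose weights were not capped. By submodularity, each remaining element adds at most $\delta B$.

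By (11), the constraints $c'+a'(x)\ge B$ hold at the indicator of $S^*\setminus A$. Find a point $x$ of the contracted matroid polytope satisfying them all, and round it to $T$.

For each pair with $c'<(1-\varepsilon)B$, apply the rounding bound with $v=a'/(\delta B)$, $\theta=(B-c')/(\delta B)\le1/\delta$ and $\beta\theta=\varepsilon/\delta$. This gives
$$\Pr\big[c'+a'(T)<(1-\varepsilon)B\big]\le e^{-\varepsilon^2/(2\delta)}=e^{-5/\varepsilon}.$$
For the other pairs this event is impossible. Since $4^Ke^{-5/\varepsilon}<1/2$, (11) gives $F(A\cup T)\ge(1-3\varepsilon)B$ with probability at least $1/2$. Return the best set over all enumerated choices, and rescale $\varepsilon$. ∎

### D.3 Greedy selection is tight on chains

Take elements $s_1,\dots,s_k$ and a disjoint set $O$ of size $k$. Put $c_j=1-(1-1/k)^j$ and $\beta(S)=|S\cap O|/k$. The recursion
$$y_j=\min\big\{c_j,\ y_{j-1}+(c_j-c_{j-1})(\beta(S)+\mathbf 1[s_j\in S])\big\},$$
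followed by adding $(1-c_k)\beta(S)$, defines the chain
$$F(S)=\min_{0\le j\le k}\Big[c_j+(1-c_j)\beta(S)+\sum_{i>j,\ s_i\in S}(c_i-c_{i-1})\Big].$$
Here $F(O)=1$ and $F(\{s_1,\dots,s_j\})=c_j$. The $j$th bracket shows that no element gains more than $c_{j+1}-c_j$ over $\{s_1,\dots,s_j\}$. So greedy selection of $k$ elements, with suitable tie-breaking, returns value $c_k$, which tends to $1-1/e$.
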